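\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}

\title{Lazy Hessians in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an $\eps$-stationary point of a non-convex function on $\R^d$ with Lipschitz Hessian, when a Hessian is priced at $d$ gradients. For Euclidean norms, the lazy Cubic Newton method of Doikov, Chayti and Jaggi costs $\cO(d+d^{1/2}\eps^{-3/2})$. Later work lowered the exponent of $d$ to $1/3$ and proved this value optimal. We show that a randomized method attains the exponent $1/3$, up to logarithmic factors, for \emph{every} norm on $\R^d$. No geometric constant of the norm enters the bound, and the output also satisfies a second-order condition. For Euclidean norms, a deterministic variant needs a single Hessian and replaces $d^{1/3}$ by $\chi^{1/3}$, where $\chi\le d$ measures the variation of the Hessian in the trace norm. All bounds count evaluations of derivatives.
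\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Let $f$ have an $L$-Lipschitz Hessian, let $f(x_0)-\inf f\le\Delta$, and put $T=\sqrt L\,\Delta\,\eps^{-3/2}$. Cubic Newton \cite{NP} reaches gradient norm $\eps$ after $\cO(T)$ gradients and Hessians. Doikov, Chayti and Jaggi \cite{DCJ} charge $k+dt$ for $k$ gradients and $t$ Hessians. Their main theorem shows that keeping each Hessian for $d$ steps lowers this cost to $\cO(d+\sqrt d\,T)$. It also bounds the negative curvature at some iterate by $\cO(\sqrt{dL\eps})$.

That theorem and its later refinements assume a norm of the form $\la Bx,x\ra^{1/2}$. The norm determines both the constant $L$ and the meaning of a small gradient. The natural choice is often not Euclidean: it may be an $\ell_p$ norm, a spectral norm, or a norm built from the data. Passing to the John ellipsoid can multiply $L$ by $d^{3/2}$, and hence the cost by $d^{3/4}$. This is more than lazy updates save.

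There is also reason to expect some loss. The fastest Euclidean methods use acceleration, and smooth convex minimization in high dimension cannot be accelerated in the $\ell_\infty$ norm \cite{GN}. We prove that, for the present problem, the loss is at most polylogarithmic in every norm.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Norm & Cost & Reference\\
\midrule
Cubic Newton & Euclidean & $\cO(dT)$ & \cite{NP}\\
Lazy Cubic Newton & Euclidean & $\cO(d^{1/2}T)$ & \cite{DCJ}\\
Accelerated lazy methods & Euclidean & $\cO(d^{1/3}T)$ & \cite{CLLZ,MP}\\
Lower bound & Euclidean & $\Omega(d^{1/3}T)$ & \cite{Wu}\\
\midrule
Minimax Newton, randomized & \textbf{arbitrary} & $\tilde\cO(d^{1/3}T)$ & Theorem~\ref{th:main}\\
Minimax Newton, deterministic & Euclidean & $\cO(\chi^{1/3}T)$, $\chi\le d$ & Theorem~\ref{th:trace}\\
\bottomrule
\end{tabular}
\caption{Cost in gradients, without the additive term $\cO(d)$. The symbol $\tilde\cO$ hides logarithms. The last row counts a Hessian-vector product as one gradient.}
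\end{table}

\paragraph{Related Work.}
The closest results are Euclidean. Adil, Bullins, Sidford and Zhang \cite{ABSZ} obtained the exponent $1/3$ with logarithmic factors, and Chen, Liu, Luo and Zhang \cite{CLLZ} removed those factors. Mokhtari and Patitucci \cite{MP} reach the same exponent by refreshing columns of the Hessian in turn, and gain more when a sparsity pattern is known. Wu et al.\ \cite{Wu} proved the matching lower bound. For non-smooth norms, Gratton and Toint \cite{GT} obtain $\cO(\eps^{-3/2})$ iterations, with a new Hessian at each iterate. We know of no earlier bound for general norms with an exponent of $d$ below $1/2$.

We borrow several ideas. Taking many short steps and testing an average point is the online-to-non-convex conversion of \cite{CMO}, which was combined with Hessian models in \cite{JMP,CLLZ}. The choice of coordinates, chaining, and the low $M^*$ estimate come from asymptotic convex geometry \cite{AGM}. Relative entropy was combined with chaining in \cite{AB}, and our binary update schedule is that of \cite{BS}. Reusing a random preconditioner after hiding its influence on the output appears in \cite{LS,JKSW}. We hide it by randomly shifted rounding, as in \cite{SZ}. Section~\ref{sec:euclid} uses a block form of Powell's symmetric Broyden update \cite{Pow}.

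\paragraph{Contributions.}
\begin{itemize}
\item We define a Newton step as the saddle point of a game that is convex-concave even when the Hessian is indefinite (Section~\ref{sec:steps}).
\item For any norm, we construct a regularizer for which old random sketches of the Hessian precondition this game well. Since the saddle point is unique, the iterates can be kept independent of these sketches, which lets us reuse them (Section~\ref{sec:sketch}).
\item We obtain the cost $\tilde\cO(d+d^{1/3}T)$ in every norm (Theorem~\ref{th:main}). The curvature guarantee improves from $\cO(d^{1/2}\sqrt{L\eps})$ in \cite{DCJ} to $\cO(d^{2/9}\sqrt{L\eps})$.
\item For Euclidean norms, we obtain the cost $\cO(d+\chi^{1/3}T)$ (Theorem~\ref{th:trace}). For the separable objectives considered in \cite{DCJ}, this is $\cO(d+d^{1/6}T)$.
\end{itemize}
Unlike \cite{DCJ}, we do not charge for the auxiliary computations. For a general norm they involve exponentially large nets, and we do not claim polynomial running time.

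\paragraph{Notation.}
Let $\|\cdot\|$ be any norm on $\R^d$ and $\|\cdot\|_*$ its dual, with unit balls $\cB$ and $\cB_*$. For a matrix $E$, put $\|E\|=\max_{u\in\cB}\|Eu\|_*$. We assume
\begin{equation}\label{eq:lip}
\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad\forall x,y\in\R^d,\qquad f(x_0)-\inf f\le\Delta,
\end{equation}
with $L$ and $\Delta$ known. Negative curvature is measured by
\[
\xi(x)=\max_{u\in\cB}\,-\la\nabla^2f(x)u,u\ra,
\]
which for Euclidean norms is the quantity used in \cite{DCJ}. We write $|\cdot|$ for the standard Euclidean norm and its operator norm. The Gaussian width of a set $X$ is $W(X)=\mathbb E\sup_{x\in X}\la\gamma,x\ra$, where $\gamma\sim N(0,I)$. The letter $C$ denotes absolute constants, and $\lesssim$ and $\cO(\cdot)$ hide only such constants.

\section{Minimax Newton Steps}\label{sec:steps}

Fix a compact convex set $\cP$, a linear map $\Pi$ into $\R^d$, a continuous convex function $\psi$ on $\cP$, and numbers $\mu\in(0,1]$, $R\ge1$ such that
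\begin{equation}\label{eq:setup}
\Pi\cP\subseteq\cB,\qquad \max_{w\in\cP}\la g,\Pi w\ra\ge\mu\|g\|_*\quad\forall g,\qquad \max_\cP\psi-\min_\cP\psi\le R.
\end{equation}
For an integer $K\ge1$ and $p\in\R^d$, put
\[
r=\sqrt{\frac{\mu\eps}{8L}},\quad h=\frac r{2K},\quad\lambda=\frac{KLr^2}R,\quad
\Phi_p(w)=\la p,\Pi w\ra+\lambda\psi(w),\quad V(p)=\min_\cP\Phi_p .
\]

A \emph{round} starts at a point $z$ and consists of $K$ steps. Throughout the round, $H=\nabla^2f(z)$. The state is a pair $(x,p)$, initially $(z,0)$. With $g=\nabla f(x)$, we call $(u,v)\in\cB\times\cB$ \emph{acceptable} if
\begin{equation}\label{eq:accept}
\la g,u\ra+h\la Hu,u\ra\le V(p+g+hHv)-V(p)+Lr^2 .
\end{equation}
A step finds an acceptable pair and sets
\begin{equation}\label{eq:step}
y=x+hv,\qquad p^+=p+\nabla f(y),\qquad x^+=x+2hu .
\end{equation}
The round returns its last point $x$, denoted $z^+$, and the average $\bar y$ of its $K$ points $y$.

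We obtain acceptable pairs from the game
\begin{equation}\label{eq:game}
\min_{w\in\cP}\max_{b\in\cP}\ \cL(w,b),\qquad
\cL(w,b)=\la g+hH\Pi b,\Pi w\ra+\Phi_p(w)-\Phi_p(b).
\end{equation}
The Hessian enters only through a bilinear term, so the game is convex-concave for every $H$. The \emph{gap} of $(w,b)$ is $\max_{w',b'}[\cL(w,b')-\cL(w',b)]$.

\begin{lemma}\label{lem:gap}
If the gap of $(w,b)$ is at most $Lr^2$, then $(\Pi w,\Pi b)$ is acceptable.
\end{lemma}

If $\xi(\bar y)>0$, take $u$ with $\|u\|=1$, $\la\nabla^2f(\bar y)u,u\ra=-\xi(\bar y)$ and $\la\nabla f(\bar y),u\ra\le0$, and put
\begin{equation}\label{eq:curv}
z^-=\bar y+\tfrac{2}{L}\,\xi(\bar y)\,u .
\end{equation}

\begin{theorem}\label{th:round}
Let $m\ge1$. A round of acceptable steps satisfies $\|z^+-z\|\le r$. Moreover:
\begin{enumerate}
\item[(i)] if $\|\nabla f(\bar y)\|_*>\eps$, then $f(z^+)\le f(z)-4Lr^3$;
\item[(ii)] if $\|\nabla f(\bar y)\|_*\le\eps$ and $\xi(\bar y)>m^{1/3}\sqrt{L\eps}$, then $f(z^-)\le f(z)-4mLr^3$.
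\end{enumerate}
\end{theorem}

Suppose we continue from $z^+$ in case (i), continue from $z^-$ in case (ii), and stop otherwise. Then the number of rounds is at most
\[
\bar n=1+\lfloor\Delta/(4Lr^3)\rfloor\le1+6\mu^{-3/2}T.
\]

\begin{remark}
Take $\cP=\cB$, $\Pi=I$, $\psi=0$, and solve \eqref{eq:game} with a Hessian computed within distance $mr$ of $z$. The gap in the true game is at most $2hmLr$, so $K=m$ suffices. With $m\approx\sqrt d$, this extends the cost $\cO(d+\sqrt d\,T)$ of \cite{DCJ} to all norms. The next section allows $m\approx d^{2/3}$ with $K\approx d^{1/3}$.
\end{remark}

\section{Correcting Lazy Hessians by Sketches}\label{sec:sketch}

A \emph{sketch} with $s$ rows is an $s\times d$ matrix with independent entries uniform on $\{\pm s^{-1/2}\}$. We use three known facts.
\begin{enumerate}
\item[(F1)] ($MM^*$ estimate of Figiel, Tomczak-Jaegermann, Lewis and Pisier; see \cite[Ch.~6]{AGM}.) For every norm, there is a linear change of variables after which $W(\cB),W(\cB_*)\le\omega:=C\sqrt{d\ln(2d)}$.
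\item[(F2)] (Sudakov; see \cite[Ch.~4]{AGM}.) A bounded set $X$ contains a Euclidean $\rho$-net of size at most $\exp(CW(X)^2/\rho^2)$.
\item[(F3)] (Matrix deviation inequality \cite{LMPV}.) Let $X=-X$ be bounded, $\theta\ge1$, and $S$ a sketch with $s$ rows. With probability at least $1-2e^{-\theta^2}$, we have $\bigl||Sx|-|x|\bigr|\le C\theta W(X)/\sqrt s$ for all $x\in X$.
\end{enumerate}
In (F3), the radius term of \cite{LMPV} is absorbed using $\sup_{x\in X}|x|\le2W(X)$, which holds for symmetric $X$. Our problem is invariant under linear changes of variables, so we work in the coordinates of (F1), with $\omega\ge1$. In particular,
\begin{equation}\label{eq:compare}
|u|\le2\omega\|u\|,\qquad\|u\|\le2\omega|u| .
\end{equation}

For a failure probability $\delta\in(0,1)$, put $\Lambda=\ln(4d(1+T)/\delta)$ and
\begin{equation}\label{eq:params}
\begin{gathered}
m=\lceil d^{2/3}\rceil,\quad P=1+\lfloor\log_2m\rfloor,\quad J=\lceil\log_4(4d)\rceil,\quad\mu=\tfrac1{4J},\quad\theta=\sqrt{C_6\Lambda},\\
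R=C_2JP,\quad\beta=C_3\theta JP,\quad K=\bigl\lceil(C_4RP\beta\theta\omega^2)^{1/3}\bigr\rceil,\quad\eta=C_1\theta\omega Lr/K,\\
N=\lceil C_5(d\omega K)^2\bar n/\delta\rceil,\qquad M=\lceil18\log_2N\rceil .
\end{gathered}
\end{equation}
Here $C_1,\dots,C_6$ are large absolute constants, chosen in this order. Note that $K\lesssim d^{1/3}\Lambda^{7/3}$ and $J,P,M\lesssim\Lambda$.

\subsection{Splitting the Unit Ball}

We split $\cB$ into levels, so that a level with many vectors contains only short ones.

\begin{lemma}\label{lem:levels}
There are finite sets $\cT_1,\dots,\cT_J\subset\cB$ such that $\ln\#\cT_l\lesssim4^l$, every $q\in\cT_l$ has $|q|\le2^{1-l}\omega$, and $\|g\|_*\le4\sum_l\max_{q\in\cT_l}\la g,q\ra$ for all $g$.
\end{lemma}

Let $\cP$ consist of the tuples $w=(w_1,\dots,w_J)$, where $w_l$ is a probability distribution on $\cT_l$. Write $\bar w_l\in\R^d$ for the mean of $w_l$, and put $\bar w=(\bar w_1,\dots,\bar w_J)$ and $\Pi w=\frac1J\sum_l\bar w_l$. The first two conditions in \eqref{eq:setup} then hold.

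\subsection{Tracking the Hessian}

A \emph{phase} has at most $m$ rounds, which start at points $z_0,z_1,\dots$ with $\|z_{i+1}-z_i\|\le r$. Of the Hessians at these points, only $\nabla^2f(z_0)$ is computed in full. For $j\ge1$, let $\nu_j$ be the largest power of two dividing $j$, and put
\[
E_j=\nabla^2f(z_j)-\nabla^2f(z_{j-\nu_j}),\qquad s_j=\nu_jK .
\]
Then $\|E_j\|\le\nu_jLr$. By \eqref{eq:lip}, for $\sigma>0$,
\begin{equation}\label{eq:fd}
\bigl\|\sigma^{-1}(\nabla f(z+\sigma u)-\nabla f(z))-\nabla^2f(z)u\bigr\|_*\le\tfrac12L\sigma\|u\|^2 .
\end{equation}
Hence four gradients give a product $E_ju$ to any prescribed accuracy.

At the start of round $j$, we draw two independent sketches $S_j'$ and $S_j$, each with $s_j$ rows. The first removes the part of $E_j$ that is large in the Euclidean norm.

\begin{lemma}\label{lem:first}
Using $S'_j$ and $\cO(s_j)$ gradients, one can find a symmetric matrix $E_j'$ such that, with probability at least $1-2e^{-\theta^2}$, the residual $D_j=E_j-E_j'$ satisfies
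\begin{equation}\label{eq:resid}
|D_ju|\le\eta\sqrt{s_j}\qquad\forall u\in\cB .
\end{equation}
\end{lemma}

With the second sketch we compute and store $Y_j=S_jD_j$. By symmetry of $D_j$, this also costs $\cO(s_j)$ gradients.

Define $I(0)=\emptyset$ and $I(i)=\{i\}\cup I(i-\nu_i)$, so that $\#I(i)\le P$. In round $i$,
\[
H=H_0+\sum_{j\in I(i)}D_j,\qquad H_0=\nabla^2f(z_0)+\sum_{j\in I(i)}E_j',
\]
and $H_0$ is known. From now on, sums over $j$ run over $I(i)$ unless stated otherwise.

\subsection{Solving the Game}

Put $\alpha_{jl}=\eta\max\{\sqrt{s_j},\,\beta2^l\}$. For $u,v\in(\R^d)^J$, define
\[
Q(u,v)=\sum_l\frac{4^l}{4\omega^2}\la u_l,v_l\ra+\sum_{j,l}\frac{\la D_ju_l,D_jv_l\ra}{\alpha_{jl}^2},\qquad
G(u,v)=\frac1{J^2}\sum_{j,l,l'}\la D_ju_l,v_{l'}\ra .
\]
Thus $\la H\Pi b,\Pi w\ra=\la H_0\Pi b,\Pi w\ra+G(\bar b,\bar w)$. The regularizer of the round is
\[
\psi(w)=\varphi(w)+Q(\bar w,\bar w),\qquad\varphi(w)=\sum_l4^{-l}\sum_{q\in\cT_l}w_l(q)\ln w_l(q).
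\]
Under \eqref{eq:resid}, each term of $Q(\bar w,\bar w)$ lies in $[0,1]$. Together with Lemma~\ref{lem:levels}, this gives the last condition in \eqref{eq:setup} for large $C_2$. The regularizer involves the unknown matrices $D_j$, but the method only needs their products with vectors.

The stored data give approximations of both forms. To define $\hat Q$, replace $D_j$ by $Y_j$ in $Q$. To define $\hat G$, replace each term $\la D_ju_l,v_{l'}\ra$ of $G$ by
\[
\begin{cases}
0,&\text{if }\beta2^{\min\{l,l'\}}>\sqrt{s_j},\\
\la Y_ju_l,S_jv_{l'}\ra,&\text{otherwise, if }l\le l',\\
\la S_ju_l,Y_jv_{l'}\ra,&\text{otherwise, if }l>l'.
\end{cases}
\]
Define a matrix $A$ on $\R^{2Jd}$ by
\[
\la A(u,v),(u',v')\ra=2Q(u,u')+2Q(v,v')+\tfrac h\lambda\bigl(G(v,u')-G(v',u)\bigr),
\]
and define $\hat A$ in the same way from $\hat Q$ and $\hat G$. The matrix $\hat A$ is known, and a product with $A$ costs $\cO(JP)$ gradients.

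Write $\zeta=(w,b)$, $\bar\zeta=(\bar w,\bar b)$ and $\varphi(\zeta)=\varphi(w)+\varphi(b)$. After division by $\lambda$, the optimality condition of \eqref{eq:game} is the case $B=A$, $c=0$ of
\begin{equation}\label{eq:vi}
\la\nabla\varphi(\zeta),\zeta'-\zeta\ra+\la c_0+c+(A_0+B)\bar\zeta,\ \bar\zeta'-\bar\zeta\ra=0\qquad\forall\zeta'\in\cP\times\cP.
\end{equation}
Here $c_0$ is a known vector coming from $g$ and $p$, and $A_0$ is a known skew-symmetric matrix coming from $H_0$.

For each $B\in\{A,\hat A,0\}$ and each $c$, condition \eqref{eq:vi} describes the saddle point of a continuous, strictly convex-concave function on $\cP\times\cP$. This point exists and is unique, and the entropy terms give it full support. We denote it by $\sZ(B,c)$. The solution of \eqref{eq:game} is $\zeta^*=\sZ(A,0)$.

\begin{algorithm}[h]
\caption{Minimax Step with Stored Sketches}\label{alg:step}
\begin{algorithmic}[1]
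\STATE Let $\zeta_0$ consist of uniform distributions.
\STATE For $n=0,\dots,M-1$, compute $\zeta_{n+1}=\sZ\bigl(\hat A,(A-\hat A)\bar\zeta_n\bigr)$.
\STATE Draw $\iota$ uniformly from $\{0,\dots,N-1\}$.
\STATE Obtain $c$ by rounding each coordinate of $A\bar\zeta_M$ down to the grid $N^{-6}(\mathbb Z+\iota/N)$.
\STATE Compute $(w,b)=\sZ(0,c)$ and return $(\Pi w,\Pi b)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:solve}
Fix $g,p,H_0$ and symmetric matrices $D_j$ satisfying \eqref{eq:resid}. With probability at least $1-4(M+1)PJ^2e^{-\theta^2}$ over the sketches $S_j$, the computed value of $A\bar\zeta_M$ is within Euclidean distance $N^{-7}/3$ of $A\bar\zeta^*$.
\end{lemma}

\begin{lemma}\label{lem:round}
Under \eqref{eq:resid}, if every coordinate of $c-A\bar\zeta^*$ is at most $N^{-6}$ in absolute value, then $\sZ(0,c)$ has gap at most $Lr^2$ in \eqref{eq:game}.
\end{lemma}

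Lemma~\ref{lem:solve} requires the game to be independent of the sketches $S_j$, although earlier steps have already used them. The rounding deals with this. With high probability it returns the rounding of $A\bar\zeta^*$, in which the $S_j$ play no part.

\section{Global Convergence Rates}\label{sec:global}

\begin{algorithm}[h]
\caption{Minimax Newton with Lazy Hessians}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0,L,\Delta,\eps,\delta$. Use the parameters \eqref{eq:params} and set $z_0=x_0$. Abort after $\bar n$ rounds in total.
\STATE Start a phase: compute $\nabla^2f(z_0)$.
\FOR{$i=0,\dots,m-1$}
\STATE If $i\ge1$, draw $S_i',S_i$ and compute $E_i',Y_i$.
\STATE Run a round from $z_i$, using Algorithm~\ref{alg:step} in each step \eqref{eq:step}. Obtain $z^+$ and $\bar y$.
\IF{$\|\nabla f(\bar y)\|_*\le\eps$}
\STATE Compute $\nabla^2f(\bar y)$. If $\xi(\bar y)\le m^{1/3}\sqrt{L\eps}$, return $\bar y$.
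\STATE Otherwise set $z_0=z^-$ by \eqref{eq:curv} and go to line 2.
\ENDIF
\STATE Set $z_{i+1}=z^+$.
\ENDFOR
\STATE Set $z_0=z_m$ and go to line 2.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} combines these parts. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\|\cdot\|$ be any norm on $\R^d$, let $f$ satisfy \eqref{eq:lip}, and let $\eps>0$ and $\delta\in(0,1)$. Put $T=\sqrt L\,\Delta\,\eps^{-3/2}$ and $\Lambda=\ln(4d(1+T)/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a point $\bar y$ with
\[
\|\nabla f(\bar y)\|_*\le\eps,\qquad\xi(\bar y)\le2d^{2/9}\sqrt{L\eps}.
\]
It evaluates $k$ gradients and $t$ Hessians, where
\[
k\le\cO\bigl(d^{1/3}(1+T)\Lambda^7\bigr),\qquad t\le2+\cO\bigl(d^{-2/3}\,T\Lambda^{3/2}\bigr).
\]
The constants do not depend on the norm.
\end{theorem}

\begin{corollary}
In every norm, the total cost is $k+dt\le\cO\bigl(d+d^{1/3}(1+T)\Lambda^7\bigr)$.
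\end{corollary}

\begin{remark}
The exponent $1/3$ cannot be lowered. Consider the Euclidean norm with $T$ large, $d\ge C\ln(2+T)$ and $2\le t+1\le T/C$. By \cite[Theorem~3.1]{Wu}, a randomized method that uses at most $t$ Hessians and succeeds with probability $2/3$ needs $\Omega(\min\{d^{1/3}T,\,T^{3/2}/\sqrt{t+1}\})$ gradients. Take $T=d$ large and $t=\lceil d^{1/3}\rceil$. A method either uses more than $t$ Hessians or is subject to this bound. In both cases its cost is $\Omega(d^{1/3}T)$.
\end{remark}

\begin{example}\label{ex:sep}
Let $f(x)=\frac1n\sum_{i=1}^n\phi(\la a_i,x\ra)$, where the $a_i$ span $\R^d$ and $\phi''$ is $L_\phi$-Lipschitz. For the norm $(\sum_i\la a_i,u\ra^2)^{1/2}$ suggested in \cite{DCJ}, one can take $L=L_\phi/n$. By H\"older's inequality, the same $L$ is valid for the smaller norm $(\sum_i|\la a_i,u\ra|^3)^{1/3}$. Its dual norm is larger, so Theorem~\ref{th:main} gives a stronger stationarity guarantee with the same $T$.
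\end{example}

\section{Sharper Rates for Euclidean Norms}\label{sec:euclid}

For a Euclidean norm, we may change variables so that $\|\cdot\|=|\cdot|$. Let $\|\cdot\|_\tr$ denote the sum of the singular values. Suppose that, for a known $\chi\in[1,d]$,
\begin{equation}\label{eq:chi}
\|\nabla^2f(x)-\nabla^2f(y)\|_\tr\le\chi L|x-y|\qquad\forall x,y .
\end{equation}
This does not restrict the class of functions, since \eqref{eq:lip} implies \eqref{eq:chi} with $\chi=d$. In this section we use exact Hessian-vector products, which automatic differentiation provides at the cost of $\cO(1)$ gradients.

\begin{theorem}\label{th:trace}
Under \eqref{eq:lip} and \eqref{eq:chi}, a deterministic method finds $\bar y$ with $|\nabla f(\bar y)|\le\eps$ using one Hessian and $\cO(\chi^{1/3}(1+T))$ gradients and Hessian-vector products.
\end{theorem}

\begin{example}
In Example~\ref{ex:sep}, choose coordinates with $\sum_ia_ia_i^\top=I$. Then $|a_i|\le1$ and $\sum_i|a_i|^4\le d$. The left side of \eqref{eq:chi} is at most $L\sum_i|\la a_i,x-y\ra|\,|a_i|^2\le\sqrt d\,L|x-y|$. So we can take $\chi=\sqrt d$, and the cost is $\cO(d+d^{1/6}T)$.
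\end{example}

\section{Discussion}

\paragraph{Conclusions.}
When a Hessian costs $d$ gradients, the Euclidean worst-case bound $d+d^{1/3}T$ holds in every norm, up to logarithms. In the Euclidean case, the factor $d^{1/3}$ is needed only if the Hessian can change in many directions at once.

\paragraph{Directions for Future Work.}
We do not know whether a deterministic method can attain the exponent $1/3$ in all norms. It is also open whether the auxiliary problems can be replaced by ones solvable in polynomial time, given an oracle for the norm. We have not tried to minimize the power of $\Lambda$.

\begin{thebibliography}{99}\small
\bibitem{ABSZ} D.~Adil, B.~Bullins, A.~Sidford, C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. \emph{NeurIPS}, 2025. arXiv:2510.20786.
\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos, V.~Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.
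\bibitem{AB} J.-Y.~Audibert, O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 8, 2007.
\bibitem{BS} J.~Bentley, J.~Saxe. Decomposable searching problems I. \emph{J.~Algorithms}, 1, 1980.
\bibitem{CLLZ} L.~Chen, C.~Liu, L.~Luo, J.~Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. \emph{COLT}, 2026. arXiv:2501.17488.
\bibitem{CMO} A.~Cutkosky, H.~Mehta, F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{DCJ} N.~Doikov, E.~M.~Chayti, M.~Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023. arXiv:2212.00781.
\bibitem{GT} S.~Gratton, Ph.~L.~Toint. Adaptive regularization minimization algorithms with non-smooth norms and Euclidean curvature. arXiv:2105.07765, 2021.
\bibitem{GN} C.~Guzm\'an, A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J.~Complexity}, 31, 2015.
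\bibitem{JMP} R.~Jiang, A.~Mokhtari, F.~Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. \emph{STOC}, 2025.
\bibitem{JKSW} Y.~Jin, I.~Karmarkar, A.~Sidford, J.~Wang. Reusing samples in variance reduction. Preprint, 2025.
\bibitem{LS} Y.~T.~Lee, A.~Sidford. Efficient inverse maintenance and faster algorithms for linear programming. \emph{FOCS}, 2015.
\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan, R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
\bibitem{MP} A.~Mokhtari, F.~Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
\bibitem{NP} Yu.~Nesterov, B.~Polyak. Cubic regularization of Newton method and its global performance. \emph{Math.\ Program.}, 108, 2006.
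\bibitem{Pow} M.~J.~D.~Powell. A new algorithm for unconstrained optimization. In \emph{Nonlinear Programming}, Academic Press, 1970.
\bibitem{SZ} M.~Saks, S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J.~Comput.\ Syst.\ Sci.}, 58, 1999.
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, Z.~Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs for Section~\ref{sec:steps}}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Take $b'=w$ in the definition of the gap. The two terms $\Phi_p$ in $\cL(w,w)$ cancel, so
\[
\la g+hH\Pi w,\Pi w\ra\le\min_{w'}\cL(w',b)+Lr^2=V(p+g+hH\Pi b)-\Phi_p(b)+Lr^2 .
\]
Now use $\Phi_p(b)\ge V(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:round}]
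Since $2hK=r$, all points of the round are within distance $r$ of $z$. Also, any two of the points $y$ are within distance $r$ of each other. On the ball of radius $r$ around $z$, the Hessian differs from $H$ by at most $Lr$. Hence, in each step,
\[
f(x^+)-f(x)\le2h\bigl(\la g,u\ra+h\la Hu,u\ra+hLr\bigr),\qquad\|\nabla f(y)-g-hHv\|_*\le hLr .
\]
The function $V$ is $1$-Lipschitz in $\|\cdot\|_*$ because $\Pi\cP\subseteq\cB$. So \eqref{eq:accept} and $2h\le r$ give
\[
f(x^+)-f(x)\le2h\bigl(V(p^+)-V(p)+2Lr^2\bigr).
\]
The final value of $p$ is $K\bar g$, where $\bar g$ is the average of the gradients $\nabla f(y)$. By \eqref{eq:setup}, $V(K\bar g)-V(0)\le-\mu K\|\bar g\|_*+\lambda R$. Summing over the steps gives
\[
f(z^+)-f(z)\le-\mu r\|\bar g\|_*+3Lr^3 .
\]
Averaging the Taylor expansions of $\nabla f(y)$ around $\bar y$ gives $\|\bar g-\nabla f(\bar y)\|_*\le Lr^2/2$. Since $\mu\eps=8Lr^2$, claim (i) follows.

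For (ii), write $\xi=\xi(\bar y)$. We have $\eps\le\xi^2/L$ and $r\le\xi/(\sqrt8L)$. Taylor's formula at $\bar y$ gives
\begin{align*}
f(\bar y)&\le f(z)+\eps r+\tfrac12\xi r^2+\tfrac16Lr^3\le f(z)+0.43\,\xi^3/L^2,\\
f(z^-)&\le f(\bar y)-2\xi^3/L^2+\tfrac43\xi^3/L^2 .
\end{align*}
Therefore $f(z)-f(z^-)\ge\xi^3/(5L^2)\ge m\eps^{3/2}/(5\sqrt L)\ge4mLr^3$.
\end{proof}

\section{Proofs for Section~\ref{sec:sketch}}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $\mathcal N_J\subset\cB$ be a $\frac12$-net of $\cB$ in the norm $\|\cdot\|$ with at most $5^d$ points. Then $\max_{q\in\mathcal N_J}\la g,q\ra\ge\frac12\|g\|_*$. For $0\le l<J$, let $\mathcal N_l\subset\cB$ be a Euclidean $2^{1-l}\omega$-net of $\cB$. By \eqref{eq:compare} we can take $\mathcal N_0=\{0\}$. By (F2) and $4^J\ge d$, we can have $\ln\#\mathcal N_l\lesssim4^l$ for all $l\le J$.

For $q\in\mathcal N_l$ with $l\ge1$, let $q'$ be a Euclidean nearest point of $\mathcal N_{l-1}$. Put $\cT_l=\{(q-q')/2:q\in\mathcal N_l\}\subset\cB$. These vectors have Euclidean length at most $2^{1-l}\omega$. Following the map $q\mapsto q'$ down to $0$ shows that $\mathcal N_J\subseteq2(\cT_1+\dots+\cT_J)$, which gives the last claim.
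\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Put $\kappa=\nu_jLr/\sqrt{s_j}=Lr\sqrt{s_j}/K$. Apply \eqref{eq:fd} to the rows of $S_j'$ to obtain a matrix $Y$ with $|(Y-S_j'E_j)u|\le\kappa$ for all $u\in\cB$. By a fixed rule, choose a symmetric $E_j'$ such that $\|E_j'\|\le\nu_jLr$ and $|(Y-S_j'E_j')u|\le\kappa$ on $\cB$. Such a matrix exists, since $E_j$ qualifies.

For $u\in\cB$, we have $D_ju\in2\nu_jLr\,\cB_*$ and $|S_j'D_ju|\le2\kappa$. On the event of (F3) for $X=\cB_*$, it follows that $|D_ju|\le2\kappa+2C\theta\omega\kappa$. This is at most $\eta\sqrt{s_j}=C_1\theta\omega\kappa$ for large $C_1$.
\end{proof}

In the rest of this section, \eqref{eq:resid} is assumed. The choice of $K$ gives
\begin{equation}\label{eq:small}
\frac h\lambda\,P\beta\eta\omega=\frac{C_1RP\beta\theta\omega^2}{2K^3}\le\frac{C_1}{2C_4}.
\end{equation}
By \eqref{eq:compare} and \eqref{eq:resid}, $|D_j|\le2\omega\eta\sqrt{s_j}\le2\omega\alpha_{jl}$. With \eqref{eq:small} and $s_j\le mK$, this yields $|A|\lesssim4^J+P\omega^2+\sqrt{mK}$. Since $J,P,m\le d$ and $4^J\le16d$, for large $C_5$ we have
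\begin{equation}\label{eq:N}
N\ge\max\bigl\{|A|,\ 4\omega,\ 4JdK\bar n/\delta\bigr\}.
\end{equation}

For $w^\circ\in\cP$ of full support, the Bregman divergence of $\psi$ is
\[
\mathcal D(w,w^\circ)=\sum_l4^{-l}\,\mathrm{KL}(w_l\,\|\,w_l^\circ)+Q(\bar w-\bar w^\circ,\bar w-\bar w^\circ).
\]
For $\tau\in(0,1]$, put $\cS_\tau(w^\circ)=\{\bar w-\bar w^\circ:\ w\in\cP,\ \min\{\mathcal D(w,w^\circ),1\}\le\tau\}$. The next lemma explains the form of $\psi$. The quadratic terms bound the radii of these sets, and the entropy bounds their widths.

\begin{lemma}\label{lem:local}
Every $u\in\cS_\tau(w^\circ)$ satisfies $|u_l|\le4\omega2^{-l}\sqrt\tau$ and $|D_ju_l|\le2\alpha_{jl}\sqrt\tau$. If a matrix $F$ satisfies $|Fq|\le\rho$ for all $q\in\cT_l$, then
\[
W\bigl(\{Fu_l:u\in\cS_\tau(w^\circ)\}\bigr)\lesssim2^l\rho\sqrt\tau .
\]
\end{lemma}

\begin{proof}
Each term of $Q(u,u)$ is at most $\tau$ if $\tau<1$, and at most $4$ in any case. This gives the first two bounds.

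For $\tau=1$, the width equals $\mathbb E\max_q\la\gamma,Fq\ra\le\rho\sqrt{2\ln\#\cT_l}\lesssim2^l\rho$. For $\tau<1$, we have $\mathrm{KL}(w_l\|w_l^\circ)\le4^l\tau$. The Donsker--Varadhan inequality gives, for every $\sigma>0$,
\[
\sigma\la\gamma,F(\bar w_l-\bar w_l^\circ)\ra\le4^l\tau+\ln\sum_qw_l^\circ(q)\exp\bigl(\sigma\la\gamma,F(q-\bar w_l^\circ)\ra\bigr).
\]
The right side does not depend on $w$. By Jensen's inequality and $|F(q-\bar w_l^\circ)|\le2\rho$, its expectation is at most $4^l\tau+2\sigma^2\rho^2$. Divide by $\sigma$ and minimize over $\sigma$.
\end{proof}

Write $\zeta^*=(w^*,b^*)$ and $\cS_\tau=\cS_\tau(w^*)\cup\cS_\tau(b^*)$. These sets do not involve the sketches $S_j$. Both parts of the union contain $0$, so Lemma~\ref{lem:local} holds for $\cS_\tau$ with the width bound doubled.

\begin{lemma}\label{lem:approx}
Fix $\tau\in(0,1]$. With probability at least $1-4PJ^2e^{-\theta^2}$ over the $S_j$,
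\[
|\la(A-\hat A)e,e'\ra|\le\tau/8\qquad\forall e,e'\in\cS_\tau\times\cS_\tau .
\]
\end{lemma}

\begin{proof}
We first derive a bilinear form of (F3). Let $X,X'$ be bounded sets containing $0$, and let $\sigma,\sigma'>0$ satisfy $\theta W(X)\lesssim\sigma\sqrt s$ and $\theta W(X')\lesssim\sigma'\sqrt s$. The vectors $a=\pm x/\sigma\pm x'/\sigma'$, with $x\in X$ and $x'\in X'$, form a symmetric set of width $\cO(\sqrt s/\theta)$. On the event of (F3) for this set, $\bigl||Sa|^2-|a|^2\bigr|\lesssim|a|+1$. Polarization gives
\begin{equation}\label{eq:polar}
|\la Sx,Sx'\ra-\la x,x'\ra|\lesssim\sigma|x'|+\sigma'|x|+\sigma\sigma'\qquad\forall x\in X,\ x'\in X'.
\end{equation}
By Lemma~\ref{lem:local} and \eqref{eq:resid}, for $S=S_j$ we may use
\[
\sigma=\theta2^l\eta\sqrt\tau\ \text{ for }\{D_ju_l:u\in\cS_\tau\},\qquad
\sigma'=\theta\omega\sqrt{\tau/s_j}\ \text{ for }\{v_{l'}:v\in\cS_\tau\}.
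\]
Now let $u,v\in\cS_\tau$.

\emph{Terms of $Q$.} Apply \eqref{eq:polar} with the first set in both roles. Since $\sigma/\alpha_{jl}\le\theta\sqrt\tau/\beta$ and $\theta\le\beta$, the term $(j,l)$ has error
\[
\lesssim\alpha_{jl}^{-2}\bigl(\sigma\alpha_{jl}\sqrt\tau+\sigma^2\bigr)\lesssim\theta\tau/\beta .
\]
There are at most $JP$ such terms, so $|(Q-\hat Q)(u,v)|\lesssim\tau/C_3$.

\emph{Terms of $G$.} Since $D_j$ is symmetric, it suffices to treat $l\le l'$. If $\beta2^l>\sqrt{s_j}$, the term was replaced by $0$, and
\[
|\la D_ju_l,v_{l'}\ra|\le2\eta\beta2^l\sqrt\tau\cdot4\omega2^{-l'}\sqrt\tau\le8\beta\eta\omega\tau .
\]
Otherwise $\alpha_{jl}=\eta\sqrt{s_j}$ and $\theta2^l\le\sqrt{s_j}$. By \eqref{eq:polar}, the error is
\[
\lesssim\theta\eta\omega\tau\bigl(2^{l-l'}+1+\theta2^l/\sqrt{s_j}\bigr)\lesssim\beta\eta\omega\tau .
\]
Summing and using \eqref{eq:small}, we get $\frac h\lambda|(G-\hat G)(u,v)|\lesssim C_1\tau/C_4$.

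The claim follows for large $C_3$ and $C_4$. We used (F3) at most $P(J+J^2)\le2PJ^2$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
With the stated probability, Lemma~\ref{lem:approx} holds for all $\tau\in\{1,\frac12,\dots,2^{-M}\}$. Assume first that all products are exact. For $\zeta_n=(w^n,b^n)$, put
\[
e_n=\bar\zeta_n-\bar\zeta^*,\qquad\tau_n=\min\{1,\ \mathcal D(w^n,w^*)+\mathcal D(b^n,b^*)\}.
\]
Test \eqref{eq:vi} for $\zeta_{n+1}$ at $\zeta^*$, test it for $\zeta^*$ at $\zeta_{n+1}$, and add. The matrix $A_0$ drops out by skew-symmetry, and we obtain
\begin{equation}\label{eq:contract}
\la\nabla\varphi(\zeta_{n+1})-\nabla\varphi(\zeta^*),\zeta_{n+1}-\zeta^*\ra+\la Ae_{n+1},e_{n+1}\ra=\la(A-\hat A)(e_{n+1}-e_n),e_{n+1}\ra .
\end{equation}
The first term is a weighted sum of symmetrized relative entropies. In the second, the terms with $G$ cancel. Hence the left side is at least $\tau_{n+1}$.

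We show by induction that $\tau_n\le2^{-n}$ for $n\le M$. This holds for $n=0$. Assume it for some $n<M$, and let $\tau$ be the smallest power of two with $\tau\ge\max\{2^{-n},\tau_{n+1}\}$. Then $e_n,e_{n+1}\in\cS_\tau\times\cS_\tau$, so the right side of \eqref{eq:contract} is at most $\tau/4$. In particular, $\tau_{n+1}\le\tau/2$. By minimality, $\tau=2^{-n}$, which completes the induction.

Since $Q(u,u)\ge|u|^2/\omega^2$, bound \eqref{eq:N} gives $|Ae_M|\le N\omega2^{-M/2}\le N^{-7}/4$.

It remains to account for finite differences. By \eqref{eq:fd}, the errors in $Y_j$ and in the products $A\bar\zeta_n$ can be made as small as we wish at no extra cost. An inexact $Y_j$ still gives a positive semidefinite $\hat Q$, so the iterates remain well defined. We have $|e_n|\le4\omega$ and known bounds on $|D_j|$ and $|S_j|$. So we can choose the accuracy such that these errors add at most $2^{-M-2}\le\tau/4$ to the right side of \eqref{eq:contract}, and the last product has error at most $N^{-7}/12$. Then $\tau_{n+1}\le\tau/2$ still holds, and the total error is at most $N^{-7}/3$.
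\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\zeta=\sZ(0,c)$ and $e=\bar\zeta-\bar\zeta^*$. By \eqref{eq:N}, $|c-A\bar\zeta^*|\le N^{-5}$. Since $\zeta^*=\sZ(0,A\bar\zeta^*)$, adding the two conditions \eqref{eq:vi} as before gives
\[
\la\nabla\varphi(\zeta)-\nabla\varphi(\zeta^*),\zeta-\zeta^*\ra=\la A\bar\zeta^*-c,e\ra .
\]
By Pinsker's inequality and the bound $|q|\le2^{1-l}\omega$ on $\cT_l$, the left side is at least $|e|^2/(4\omega^2)$. Hence $|e|\le4\omega^2N^{-5}\le N^{-3}/4$.

Now $\zeta=\sZ(A,c')$ for $c'=c-A\bar\zeta$, and $|c'|\le N^{-5}+N^{-2}/4\le N^{-2}$. Thus $\zeta$ is the exact saddle point of a linear perturbation of $\cL$. Its gap in $\cL$ is at most
\[
\lambda\max_{\zeta'}\la c',\bar\zeta'-\bar\zeta\ra\le KLr^2\cdot N^{-2}\cdot4\omega\le Lr^2. \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:global}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
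Draw all sketches and shifts in advance, independently. Index the sketches by the phase and by $j$, and the shifts by the step. Define the \emph{ideal run} as Algorithm~\ref{alg:main} in which every step rounds $A\bar\zeta^*$ in place of $A\bar\zeta_M$. It is a function of the sketches $S_j'$ and the shifts alone, so it is independent of all the sketches $S_j$. It has at most $\bar n$ rounds and $K\bar n$ steps.

\emph{Three events.} All three are defined along the ideal run.
\begin{itemize}
\item Let $\mathcal E_1$ be the event that \eqref{eq:resid} holds for every residual formed. Each $S_j'$ is independent of the run up to its use. By Lemma~\ref{lem:first}, $\mathcal E_1$ fails with probability at most $2\bar ne^{-\theta^2}$.

\item Let $\mathcal E_2$ be the event that, in every step, each coordinate of $A\bar\zeta^*$ is farther than $N^{-7}/3$ from the grid of that step. The $N$ possible grids are at distance at least $N^{-7}$ from each other, so each coordinate excludes at most one of them. The shift of a step is independent of its vector $A\bar\zeta^*$. By \eqref{eq:N}, $\mathcal E_2$ fails with probability at most $K\bar n\cdot2Jd/N\le\delta/2$.

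\item Let $\mathcal E_3$ be the event that the conclusion of Lemma~\ref{lem:solve} holds for the game of every step. Condition on the $S_j'$ and the shifts, with $\mathcal E_1$ holding. This fixes all the games and leaves the law of the $S_j$ unchanged. So $\mathcal E_3$ fails with conditional probability at most $4K\bar n(M+1)PJ^2e^{-\theta^2}$.
\end{itemize}
The first and third bounds sum to $\cO(N^3e^{-\theta^2})$. By \eqref{eq:params}, $N\le\theta^2e^{C\Lambda}$ with $C$ independent of $C_6$. Since $\theta^2=C_6\Lambda$ and $e^{-\Lambda}\le\delta/4$, the sum is at most $\delta/2$ for large $C_6$. So all three events hold with probability at least $1-\delta$. Assume that they do.

\emph{The two runs coincide.} Suppose that the actual and ideal runs agree before some step. Then they face the same game. By $\mathcal E_2$ and $\mathcal E_3$, they round to the same vector $c$. The point $\sZ(0,c)$ does not involve the $S_j$, so the runs agree after the step. By induction, they agree throughout.

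\emph{Progress.} By $\mathcal E_1$ and Lemmas~\ref{lem:round} and~\ref{lem:gap}, all steps are acceptable. By Theorem~\ref{th:round}, each round after which the method does not return lowers $f$ by at least $4Lr^3$. Since $4Lr^3\bar n>\Delta$, the method returns within $\bar n$ rounds. The stopping test and $m^{1/3}\le2d^{2/9}$ give both guarantees for $\bar y$.

\emph{Hessians.} Each phase except the last lowers $f$ by at least $4mLr^3$, and each phase evaluates at most two Hessians. Hence
\[
t\le2+12\mu^{-3/2}T/m\le2+\cO\bigl(d^{-2/3}\,T\Lambda^{3/2}\bigr).
\]

\emph{Gradients.} A step uses $\cO(MJP)$ gradients. At most $i/2^a$ indices $j\le i$ have $\nu_j=2^a$, so $\sum_{j=1}^is_j\le iPK$ for $i<m$. Thus the sketches cost $\cO(PK)$ gradients per round on average. Altogether,
\[
k\lesssim\bar n\cdot K\cdot MJP\lesssim(1+T)\Lambda^{3/2}\cdot d^{1/3}\Lambda^{7/3}\cdot\Lambda^3\le d^{1/3}(1+T)\Lambda^7. \qedhere
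\]
\end{proof}

\section{Proofs for Section~\ref{sec:euclid}}

\begin{proof}[Proof of Theorem~\ref{th:trace}]
Use the rounds of Section~\ref{sec:steps} with $\cP=\cB$, $\Pi=I$, $\psi=|\cdot|^2$, $\mu=R=1$ and $K=\lceil\chi^{1/3}\rceil$. Stop as soon as $|\nabla f(\bar y)|\le\eps$. If all steps are acceptable, there are at most $1+6T$ rounds.

We keep a symmetric matrix $\hat H$, initially $\nabla^2f(x_0)$, and write $Z=H-\hat H$. Let $U$ be a subspace with orthogonal projector $\mathsf P$. To \emph{correct $\hat H$ on $U$} is to add $\mathsf PZ+Z\mathsf P-\mathsf PZ\mathsf P$ to it. This takes $\dim U$ products with $H$, and the new error is $Z^+=(I-\mathsf P)Z(I-\mathsf P)$. The block-diagonal matrix $Z^++\mathsf PZ\mathsf P$ is the average of $Z$ and its conjugate by the reflection $I-2\mathsf P$. Therefore
\begin{equation}\label{eq:pinch}
\|Z^+\|_\tr\le\|Z\|_\tr-\|\mathsf PZ\mathsf P\|_\tr .
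\end{equation}

Put $\kappa=\lambda/(4h)=K^2Lr/2$. In each step, let $c$ minimize $\Phi_p$ on $\cB$, and correct $\hat H$ on $\mathrm{span}\{c\}$, so that $Zc=0$. Let $\hat\cL$ be the function in \eqref{eq:game} with $\hat H$ in place of $H$, and compute its saddle point $(w,b)$.

If $|Za|>\kappa|a|$ for $a=w-c$ or $a=b-c$, correct $\hat H$ on $\mathrm{span}\{c,a,Za\}$ and compute the saddle point again. Since $\mathsf PZ\mathsf Pa=Za$, bound \eqref{eq:pinch} shows that each such repetition lowers $\|Z\|_\tr$ by more than $\kappa$.

Otherwise, we claim that $(w,b)$ is acceptable. For $w'\in\cB$, put $\Sigma=|b-c|^2+|w-b|^2+|w'-w|^2$. Then $|w-c|^2\le2\Sigma$ and $|b-c|\,|w'-c|\le2\Sigma$. Strong convexity and concavity give
\[
\hat\cL(w,w)-\hat\cL(w',b)\le-\lambda|w-b|^2-\lambda|w'-w|^2=\lambda|b-c|^2-\lambda\Sigma .
\]
Since $Zc=0$, replacing $\hat\cL$ by $\cL$ changes the left side by
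\[
h\la Z(w-c),w-c\ra-h\la Z(b-c),w'-c\ra\le4h\kappa\Sigma=\lambda\Sigma .
\]
Hence $\cL(w,w)-\cL(w',b)\le\lambda|b-c|^2\le\Phi_p(b)-V(p)$. Choosing $w'$ to minimize $\cL(\cdot,b)$ gives \eqref{eq:accept}.

Finally, $\|Z\|_\tr$ starts at $0$ and never increases within a round. By \eqref{eq:chi}, it grows by at most $\chi Lr$ between rounds. So the total number of repetitions is at most $(1+6T)\chi Lr/\kappa\le2K(1+6T)$. Each step and each repetition uses $\cO(1)$ gradients and products, which proves the theorem.
\end{proof}

\end{document}
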